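\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\EE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\PP}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\rs}{r_\star}
\newcommand{\rd}{r_\star^{\circ}}
\newcommand{\Ts}{T_\star}
\newcommand{\Ds}{D_\star}
\newcommand{\es}{\varepsilon_\star}
\newcommand{\Tb}{\overline T}
\newcommand{\Db}{\overline D}
\newcommand{\BARE}{\texttt{BARE}\xspace}
\newcommand{\MOSS}{\texttt{MOSS}\xspace}
\newcommand{\GraphMOSS}{\texttt{GraphMOSS}\xspace}
\newcommand{\RootUCB}{\texttt{RootUCB}\xspace}

\title{Revealing graph bandits on the square-root scale:\\
a short proof and a correction}
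\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the graph bandit problem in which a learner searches an unknown graph for its most influential node. Carpentier and Valko introduced the strategy \BARE for this problem and bounded its regret in terms of a \emph{detectable dimension}. We give a short, self-contained analysis of both phases of \BARE that works with square roots of empirical means. It needs no peeling, no variance estimate, and no case distinction on the stopping time. The published bound itself needs a correction: we show that no strategy satisfies it with a universal constant, even on undirected graphs. The bound that we prove holds for every graph and every budget. It gives the published one, with an explicit universal constant, whenever three inequalities used in the original argument are true.
\end{abstract}

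\section{Introduction}

In a \emph{graph bandit}, the actions are the nodes of a graph and the edges carry information that can speed up learning. \citet{cv}, cited below as CV, consider a version in which the graph is hidden. An advertiser gives a product to one user of a social network per round and sees which users buy it as a result. The advertiser wants to find a user of large \emph{local influence}, usually with too small a budget to try everyone.

The strategy \BARE of CV has two phases. It first samples nodes uniformly and keeps those that are influenced most often. It then runs a minimax-optimal bandit algorithm on the kept nodes. The main result of CV, their Theorem~2, states that for a constant $C>0$,
\begin{equation}\label{eq:cv}
\EE{R_n}\le C\min\left(\rs n,\ \Ds\rs+\sqrt{\rs n\Ds}+n\es\right).
\end{equation}
Here $n$ is the budget, $\rs$ the largest influence, $\Ds$ the detectable dimension, and $\es$ the loss from restricting attention to the most influenced nodes.

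The purpose of this paper is a simpler proof. We must say at the outset that \emph{with a universal constant, \eqref{eq:cv} is false}, for \BARE and for every other strategy (Theorem~\ref{thm:lower}). So we do not prove it in that form. We prove a corrected bound with no assumption on the graph (Theorem~\ref{thm:main}), and deduce \eqref{eq:cv} in the following senses (Corollary~\ref{cor}).
\begin{itemize}
\item It holds with a universal constant whenever three inequalities that the original proof uses are true.
\item It holds with a universal constant on undirected graphs in which $\Ds$ is less than the number of nodes, provided that the dimension is evaluated one round earlier.
\item It holds exactly as printed, on every graph, if $C$ may depend on the graph.
\end{itemize}

The original proof applies Bernstein's inequality, converts it into a bound on square roots, and treats early and late stopping separately. It leaves the bandit phase to a sketched empirical-variance adaptation of \MOSS \citep{moss}, whose analysis uses peeling and counts the pulls of each arm according to its gap. We keep the outline of CV for the first phase, but we bound the square roots directly and test the stopping rule at a single round. For the second phase we use the index $\sqrt{\text{empirical mean}}+b/(\text{number of pulls})$. Its analysis needs only the \emph{lower} deviations of \emph{one} arm below \emph{one} straight line. The upper bound uses no outside result beyond the inequalities of Markov and Ville.

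Bandits with side observations on a graph go back to \citet{mannor} and, in the stochastic case, to \citet{caron}. \citet{olk} maximize global influence from local feedback. The closest work is CV, to whom the model, the strategy and the detectable quantities are due. Their bound is restated by \citet{valko}, and we know of no other proof or earlier correction.

Several of our tools have a history. Concentration of the square root of a binomial variable is due to \citet{okamoto}, and \citet{hellinger} base a bandit index on the related Hellinger distance. Bonuses inversely proportional to the number of pulls appear in \citet{cowan} and, with a numerator of order $\sqrt n$ up to logarithms, in \citet{simchi}. Bounding the realized regret of each arm at its last pull is the argument behind \emph{regret balancing} \citep{balancing}. Integrating the shortfall of the best arm's index comes from the analysis of \MOSS \citep[see][Chapter~9]{ls}. We combine these ideas on the square-root scale, which gives the right dependence on the unknown $\rs$ with no logarithmic loss.

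\section{Local influence bandit settings}

\subsection{The problem}

There are $d\ge2$ nodes and an unknown matrix $\bM=(p_{i,j})\in[0,1]^{d\times d}$. In round $t\le n$ the learner picks a node $k_t$, observes a random set $S_t$ of nodes, and earns $|S_t|$. Each node $j$ belongs to $S_t$ with probability $p_{k_t,j}$, independently of the other nodes and of the past. (Independence across nodes is implicit in CV, who use it to bound the variance of $|S_t|$.) The \emph{influence} and the \emph{dual influence} of node $k$, and their maxima, are
\[
r_k=\sum_j p_{k,j},\qquad r_k^\circ=\sum_j p_{j,k},\qquad
\rs=\max_k r_k,\qquad \rd=\max_k r_k^\circ .
\]
The regret is $R_n=n\rs-\sum_{t\le n}|S_t|$, which is at most $n\rs$. We assume $\bM\neq0$, since otherwise there is no regret. The graph is \emph{undirected} if $\bM$ is symmetric, in which case $\rs=\rd$.

We use one property of a sum $X$ of independent Bernoulli variables with $\EE X=\mu$. Applying $1+z\le e^z$ to each summand gives
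\begin{equation}\label{eq:mgf}
\EE{e^{\lambda X}}\le\exp\left(\mu(e^\lambda-1)\right)\qquad\text{for all }\lambda\in\mathbb R .
\end{equation}

\subsection{Baseline: Observing only the number of influenced nodes}

A learner that sees only $|S_t|$ faces an ordinary multi-armed bandit. This is the problem that \BARE solves in its second phase. We call a bandit algorithm \emph{$U$-minimax} if, when run for $h\le n$ rounds on any set $A$ of $K$ nodes, it satisfies
\begin{equation}\label{eq:minimax}
h\,r_j-\EE{\text{total reward}}\le U\left(K\rs+\sqrt{\rs nK}\right)
\qquad\text{for every }j\in A.
\end{equation}
This is the minimax rate that CV require of the second phase.

\begin{algorithm}[ht]
\caption{\RootUCB}\label{alg:root}
\begin{algorithmic}
\STATE \textbf{Input:} a set $A$ of $K$ nodes and the budget $n$. Set $b=\sqrt{n/K}$.
\STATE A node pulled $s\ge1$ times with total reward $G$ has index $\sqrt{G/s}+b/s$.
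\STATE A node not yet pulled has index $+\infty$.
\STATE In each round, pull a node of $A$ with the largest index.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[proof in Appendix~\ref{app:root}]\label{thm:root}
\RootUCB is $3$-minimax. More precisely, the left side of \eqref{eq:minimax} is at most $Kr_j+3\sqrt{r_jnK}$.
\end{theorem}

\BARE allows any minimax-optimal algorithm in its second phase, and CV suggest one called \GraphMOSS. We cannot use that suggestion, because it does not satisfy \eqref{eq:minimax} for any universal $U$ (Appendix~\ref{app:examples}).

\section{The \BARE algorithm and results}

We now let the learner see the set $S_t$. Put
\[
\ell=\log(nd),\qquad a_t=\sqrt{d\ell/t},\qquad
\Delta_t=16\sqrt{\rd}\,a_t+144a_t^2,
\]
and let $D(\Delta)=|\{k:\rd-r_k^\circ\le\Delta\}|$. Note that $D(\Delta_t)$ is nonincreasing in $t$.

\begin{definition}[CV]
The \textbf{detectable horizon} $\Ts$ is the least positive integer $t\le n$ with $t\sqrt{\rd}\ge\sqrt{nD(\Delta_t)}$, and the \textbf{detectable dimension} is $\Ds=D(\Delta_{\Ts})$. If there is no such $t$, then $\Ts=n$ and $\Ds=d$. The \textbf{influential-influenced gap} is $\es=\rs-\max\{r_k:r_k^\circ=\rd\}$.
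\end{definition}

Algorithm~\ref{alg:bare} is \BARE with its original constants. We index the rounds as CV do in their proof; see Section~\ref{sec:disc} for their pseudocode.

\begin{algorithm}[ht]
\caption{\BARE \citep{cv}}\label{alg:bare}
\begin{algorithmic}
\STATE \textbf{Global exploration phase.} For $t=1,2,\dots,n$:
\STATE \quad pick $k_t$ uniformly at random and observe $S_t$
\STATE \quad $\widehat r^\circ_{k,t}\gets\frac dt\,|\{t'\le t:k\in S_{t'}\}|$ for every $k$
\STATE \quad $\widehat\sigma_t\gets\sqrt{\max_k\widehat r^\circ_{k,t}+8a_t^2}$
\STATE \quad $A_t\gets\{k:\max_{k'}\widehat r^\circ_{k',t}-\widehat r^\circ_{k,t}\le8\widehat\sigma_ta_t+40a_t^2\}$
\STATE \quad if $t(\widehat\sigma_t-4a_t)>\sqrt{n|A_t|}$, set $\tau\gets t$ and end the phase
\STATE \textbf{Bandit phase.} Run a $U$-minimax algorithm on $A_\tau$ for the remaining rounds.
\end{algorithmic}
\end{algorithm}

Our bound is expressed through
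\[
\Tb=\max\left(\Ts,\left\lceil\frac{144d\ell}{\rd}\right\rceil\right)
\qquad\text{and}\qquad
\Db=\min\left(d,\ \frac{4\rd\,\Tb^2}{n}\right).
\]

\begin{remark}\label{rem}
If $\Ds<d$, then $\Delta_{\Ts}<\rd$, so $\Ts>144d\ell/\rd$ and $\Tb=\Ts$. If moreover the inequality that defines $\Ts$ is an equality, then $\Db=\min(d,4\Ds)$ and $\Tb\rs=\sqrt{\rs/\rd}\,\sqrt{\rs n\Ds}$.
\end{remark}

\begin{theorem}[proof in Section~\ref{sec:proof}]\label{thm:main}
For every graph and every budget, \BARE with a $U$-minimax bandit phase satisfies
\[
\EE{R_n}\le\min\left(\rs n,\ \
2\Tb\rs+U\left(\Db\rs+\sqrt{\rs n\Db}\right)+n\es+\frac{2\rs}d\right).
\]
With \RootUCB we may take $U=3$.
\end{theorem}

The proof in CV uses the following three inequalities, where $c$ is a universal constant:
\[
\text{(a)}\ \ \Ts\le2\sqrt{n\Ds/\rd},\qquad
\text{(b)}\ \ \Ts\ge144d\ell/\rd,\qquad
\text{(c)}\ \ \Ts\rs\le c\left(\Ds\rs+\sqrt{\rs n\Ds}\right).
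\]
Each of them can fail (Section~\ref{sec:disc}). By Remark~\ref{rem}, (b) holds when $\Ds<d$. When $\rs\le\rd$, (a) implies (c) with $c=2$.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(i)] Under (a), (b) and (c), the bound \eqref{eq:cv} holds with $C=2c+16U+2$.
\item[(ii)] Suppose $\rs\le\rd$, as in any undirected graph, and let $C=16U+6$. If $\Ds<d$, then \eqref{eq:cv} holds with $\Ds=D(\Delta_{\Ts})$ replaced by $D(\Delta_{\Ts-1})$. If $\Ds=d$, then it holds after adding $288d\ell$ to its right side.
\item[(iii)] For every graph, \eqref{eq:cv} holds for all $n$ with a constant that depends only on $\bM$ and $U$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) By (b) and (a), $\Tb=\Ts$ and $\Db\le16\Ds$. Substitute these and (c) in Theorem~\ref{thm:main}.

(ii) If $\Ds<d$, then (b) holds, and it gives $\Ts\ge2$ because $\rd\le d$. By minimality of $\Ts$,
\[
\Ts\le2(\Ts-1)<2\sqrt{nD(\Delta_{\Ts-1})/\rd}.
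\]
So the substitution in (i) applies with $D(\Delta_{\Ts-1})$ for $\Ds$ and $c=2$. For $\Ds=d$, use the bounds
\begin{equation}\label{eq:crude}
\Tb\le\sqrt{nd/\rd}+144d\ell/\rd+1,\qquad \Db\le d,
\end{equation}
which hold for every graph and give $\Tb\rs\le\sqrt{\rs nd}+144d\ell+\rs$ when $\rs\le\rd$.

(iii) For a fixed graph, \eqref{eq:crude} and Theorem~\ref{thm:main} give $\EE{R_n}\le O(\sqrt n)+n\es$, and $\Ds\ge1$.
\end{proof}

Our last result shows that a correction is unavoidable, whatever the strategy.

\begin{theorem}[proof in Appendix~\ref{app:lower}]\label{thm:lower}
Let $m$ be a sufficiently large even integer and $n=d=m^3$. For every strategy there is an undirected graph with $\es=0$ on which
\[
\EE{R_n}\ge\frac d4\ge\frac{d^{1/6}}8\left(\Ds\rs+\sqrt{\rs n\Ds}\right).
\]
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We may assume $2\Tb\le n$, since otherwise the bound $\EE{R_n}\le\rs n$ is all that is claimed. Then $\Ts<n$, so $\Ts$ satisfies its defining inequality. We generate $n$ rounds of uniform exploration in advance, so that $\widehat r^\circ_{k,t}$, $\widehat\sigma_t$ and $A_t$ are defined for all $t\le n$. The bandit phase uses fresh draws.

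\paragraph{Concentration of square roots}
We first reprove Okamoto's inequality. Let $X$ be binomial with mean $\mu>0$, let $v>0$, and set $e^\lambda=\sqrt{v/\mu}$. By Markov's inequality and \eqref{eq:mgf}, the probability of $X\ge v$ (if $v>\mu$) or of $X\le v$ (if $v<\mu$) is at most
\[
\exp\left(\mu(e^\lambda-1)-\lambda v\right)\le\exp\left(-(\sqrt v-\sqrt\mu)^2\right),
\]
where we used $\lambda\ge1-e^{-\lambda}$. Hence $\PP{|\sqrt X-\sqrt\mu|>z}\le2e^{-z^2}$ for $z>0$, and this is trivially true for $\mu=0$ as well.

The variable $t\widehat r^\circ_{k,t}/d$ is binomial with mean $tr_k^\circ/d$. Take $z=\sqrt{2\ell}$, round $\sqrt2$ up to $2$, and apply a union bound. With probability at least $1-2/(nd)$,
\begin{equation}\label{eq:xi}
\left|\sqrt{\widehat r^\circ_{k,t}}-\sqrt{r_k^\circ}\right|\le2a_t
\qquad\text{for all }k\le d\text{ and }t\le n .
\end{equation}
Call this event $\xi$. The next two steps are deterministic on $\xi$.

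\paragraph{The kept nodes}
Fix $t$, and write $a=a_t$, $x_k=\sqrt{\widehat r^\circ_{k,t}}$, $x=\max_kx_k$ and $y=\sqrt{\rd}$. By \eqref{eq:xi}, $|x-y|\le2a$. Since $(y+2a)^2+8a^2\le(y+4a)^2$, we get
\begin{equation}\label{eq:sigma}
y-2a\le x\le\widehat\sigma_t\le y+4a .
\end{equation}
If $r_j^\circ=\rd$, then $x-x_j\le4a$, so $x^2-x_j^2\le2x(x-x_j)\le8\widehat\sigma_ta$. Thus \emph{$A_t$ contains every most influenced node}. In the other direction, every $k\in A_t$ satisfies
\begin{align*}
\rd-r_k^\circ&=(y^2-x^2)+(x^2-x_k^2)+(x_k^2-r_k^\circ)\\
&\le4ya+\left(8(y+4a)a+40a^2\right)+(4ya+4a^2)=16ya+76a^2\le\Delta_t .
\end{align*}
Thus $|A_t|\le D(\Delta_t)$.

\paragraph{The end of the exploration}
Consider the round $t=2\Tb$. There $a_t^2\le y^2/288$, so $6a_t<y/2$, and $|A_t|\le D(\Delta_t)\le\Ds$. By \eqref{eq:sigma},
\[
t(\widehat\sigma_t-4a_t)\ge t(y-6a_t)>\Tb y\ge\Ts y\ge\sqrt{n\Ds}\ge\sqrt{n|A_t|}.
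\]
So the exploration ends at a round $\tau\le2\Tb$. At that round, the stopping rule and \eqref{eq:sigma} give
\begin{equation}\label{eq:stop}
\sqrt{n|A_\tau|}<\tau(\widehat\sigma_\tau-4a_\tau)\le\tau y\le2\Tb y,
\end{equation}
and therefore $|A_\tau|\le\Db$.

\paragraph{Conclusion}
Let $j$ be a most influenced node with $r_j=\rs-\es$, and condition on the exploration draws. On $\xi$, the first phase costs at most $2\Tb\rs$. The set $A_\tau$ contains $j$ and has at most $\Db$ nodes, so by \eqref{eq:minimax} the second phase costs at most $n\es+U(\Db\rs+\sqrt{\rs n\Db})$ in expectation. The complement of $\xi$ contributes at most $n\rs\cdot2/(nd)=2\rs/d$. Adding the three terms proves the theorem. \qed

\subsection{Discussion}\label{sec:disc}

\paragraph{The three inequalities}
CV infer (a) from the minimality of $\Ts$. Minimality, however, involves $D(\Delta_{\Ts-1})$, and the step function $D$ can fall by a large factor in one round. This happens in Theorem~\ref{thm:lower}. They infer (b) from $\Ds\le d$, whereas the inference needs $\Ds<d$. They use (c) in their last display, but it can fail when $\rs$ is much larger than $\rd$, even if $\es=0$. Appendix~\ref{app:examples} shows that \BARE can violate \eqref{eq:cv} when only (b) fails, and also when only (c) fails.

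\paragraph{The original pseudocode}
The pseudocode of CV differs from their analysis in two details. First, it initializes $\widehat\sigma$ to $d$. Taken literally, this would skip the exploration whenever $\sqrt d>\sqrt n+4\sqrt\ell$. Like their proof, we compute $\widehat\sigma_t$ from the data in every test. Second, its estimate at counter $t\ge2$ divides by $t$ but uses $t-1$ observations. This moves the square root of the mean of $\widehat r^\circ_{k,t}$ by at most $(\sqrt2-1)\sqrt{d/t}\le(2-\sqrt2)a_t$. The rounding in \eqref{eq:xi} absorbs the shift, so Theorem~\ref{thm:main} holds for that indexing too.

\section{Conclusion}

On the square-root scale, the exploration phase of \BARE reduces to one confidence interval of the same width for all nodes, and the bandit phase reduces to one maximal inequality. The resulting bound charges for the exploration time, which the detectable dimension alone does not control. We do not claim that it is optimal on every graph. In particular, we leave open whether another strategy can avoid the factor $\sqrt{\rs/\rd}$ of Remark~\ref{rem}.

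\appendix

\section{Proof of Theorem~\ref{thm:root}}\label{app:root}

We use the inequality of \citet{ville}: a nonnegative supermartingale with $W_0=1$ satisfies $\PP{\sup_sW_s\ge w}\le1/w$ for every $w>0$.

Fix $j\in A$ and let $\mu=r_j$. The claim is trivial for $\mu=0$, so assume $\mu>0$. Draw the successive rewards of node $j$ in advance, let $G_s$ be the sum of the first $s$ of them, and put
\[
Y=\sup_{s\ge1}\left(\sqrt\mu-\sqrt{G_s/s}-b/s\right)_+ .
\]
The index of $j$ is always at least $\sqrt\mu-Y$.

\paragraph{The shortfall $Y$ is small}
Let $u>0$ and $\lambda=2u/\sqrt\mu$. By \eqref{eq:mgf} and $e^{-\lambda}\le1-\lambda+\lambda^2/2$, the process
\[
W_s=\exp\left(\lambda(s\mu-G_s)-2su^2\right)
\]
is a supermartingale with $W_0=1$. If $Y>u$, then $\sqrt{G_s/s}<\sqrt\mu-u-b/s$ for some $s$. For this $s$,
\[
G_s/s\le\sqrt\mu\,\sqrt{G_s/s}<\mu-\sqrt\mu\,(u+b/s),
\]
so $\log W_s>2u(su+b)-2su^2=2ub$. Ville's inequality gives $\PP{Y>u}\le e^{-2ub}$. Integrating over $u$ yields $\EE Y\le1/(2b)$.

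\paragraph{The last pull of each node}
Consider a node that is pulled $s+1$ times in all, and let $G$ be its reward from the first $s$ pulls. Suppose $s\ge1$. At its last pull the node had the largest index, so $\sqrt{G/s}+b/s\ge\sqrt\mu-Y$. Since $\mu-z^2\le2\sqrt\mu(\sqrt\mu-z)$ for all real $z$,
\[
s\mu-G\le2s\sqrt\mu\left(\sqrt\mu-\sqrt{G/s}\right)\le2\sqrt\mu\,(sY+b).
\]
The outer inequality also holds for $s=0$. The last pull has a nonnegative reward, so it loses at most $\mu$. Summing over the at most $K$ nodes that are pulled,
\[
h\mu-(\text{total reward})\le K\mu+2\sqrt\mu\,(nY+Kb).
\]
The expectation of the right side is at most $K\mu+\sqrt\mu\,(n/b+2Kb)=K\mu+3\sqrt{\mu nK}$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

CV mention a small clique among isolated nodes as a hard instance. We show that such an instance can have a small detectable dimension. For a set $Q$ of $m$ nodes, let $p_{i,j}=1$ if $i,j\in Q$ and $p_{i,j}=0$ otherwise. Then $\rs=\rd=m$ and $\es=0$. Also, $D(\Delta)=m$ for $0\le\Delta<m$ and $D(\Delta)=d$ for $\Delta\ge m$.

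Since $n=d$, the round $t=n$ satisfies the inequality that defines $\Ts$, and hence so does $\Ts$. Suppose $\Ds=d$. Then $\Ts\ge d/\sqrt m$, and with $\ell=6\log m$,
\[
\Delta_{\Ts}\le16m^{3/4}\sqrt\ell+144\sqrt m\,\ell<m
\]
for large $m$. This contradicts $\Ds=d$. So $\Ds=m$, and
\[
\Ds\rs+\sqrt{\rs n\Ds}=m^2+m^{5/2}\le2d^{5/6}.
\]

Now choose $Q$ uniformly at random and condition on the internal randomness of the strategy. Until it picks a node of $Q$, the strategy sees only empty sets, so it follows a fixed sequence of nodes. The first $m^2/2$ terms of that sequence meet $Q$ with probability at most $(m^2/2)(m/d)=1/2$. If they miss $Q$, each of these rounds costs $m$, and no round has negative regret. The expected regret averaged over $Q$ is therefore at least $m^3/4=d/4$, and some $Q$ attains this. \qed

\section{Further examples}\label{app:examples}

Nothing in this appendix is needed for the upper bound. Entries of $\bM$ that we do not specify are zero. We set $\tau=n$ if the exploration never ends. Whether round $t$ is an exploration round is decided before that round, so \BARE satisfies
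\begin{equation}\label{eq:wald}
\EE{R_n}\ge\Bigl(\rs-\frac1d\sum_kr_k\Bigr)\EE\tau .
\end{equation}

\paragraph{Only (b) fails}
Let $p_{1,1}=1$ and $n=\lceil d\log d\rceil$, with $d$ large. Then $\rs=\rd=1$, $\es=0$ and $n\le d\ell$. Thus $\Delta_t\ge1$ for all $t\le n$, which gives $\Ds=d$ and $\Ts=\lceil\sqrt{nd}\rceil$. So (a) holds, and (c) holds with $c=2$.

The exploration can end only if $\widehat\sigma_t>4a_t$, that is, only after node $1$ has been picked more than $8\ell$ times. By Markov's inequality this has probability at most $n/(8d\ell)\le1/8$. By \eqref{eq:wald} the regret is of order $d\log d$, whereas \eqref{eq:cv} would give $O(d\sqrt{\log d})$.

\paragraph{Only (c) fails}
Let $d\ge3$, $p_{1,j}=1$ for all $j$, and $p_{2,1}=1$. Then $\rs=d$, $\rd=2$ and $\es=0$, and every node except node $1$ has dual influence $1$. For $n$ large in terms of $d$, we have $\Delta_t<1$ at $t=\lceil\sqrt{n/2}\rceil$. So $\Ts=\lceil\sqrt{n/2}\rceil$ and $\Ds=1$, and (a) and (b) hold.

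On $\xi$, which has probability at least $1/2$, \eqref{eq:stop} gives $\tau>\sqrt{n/2}$. The first factor in \eqref{eq:wald} is at least $d/2$, so $\EE{R_n}\ge d\sqrt n/6$. The bound \eqref{eq:cv} would give $O(\sqrt{dn})$.

\paragraph{\GraphMOSS is not minimax}
On $K$ nodes, \GraphMOSS pulls each node twice and then maximizes the index
\[
\widehat r+2\widehat\sigma\sqrt{g/s}+2g/s,\qquad g=\max\left(\log(n/(Ks)),0\right),
\]
where $\widehat r$ and $\widehat\sigma$ are the empirical mean and standard deviation of the node's $s$ rewards. Let $q$ be large and even, $d=q^2$ and $n=d^4$. Let $p_{1,j}=1/2$ for all $j$, and let $p_{i,j}=1$ for $i\ge2$ and $j\le d/2-q$. Node $1$ is optimal with $\rs=d/2$, and every other node pays exactly $d/2-q$.

By the de Moivre--Laplace local limit theorem, the first two rewards of node $1$ both equal $d/2-2q$ with probability $\Omega(1/d)$. Its empirical variance is then zero, and its index is at most $d/2-2q+\log n<d/2-q$. It is never pulled again. The expected regret is thus $\Omega(nq/d)=\Omega(d^{7/2})$, while the right side of \eqref{eq:minimax} is $O(d^3)$.

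The failure carries over to \BARE with \GraphMOSS. Nodes $1$ and $2$ are both most influenced and $\Tb=O(d^2)$. So on $\xi$ both nodes enter the bandit phase after $O(d^2)$ rounds, and the same argument applies.

\end{document}
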